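# Dimensional Collapse and a Traveling Salesman Law for Mean-Field Transformers with Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imaizumi, Koyama, Isobe and Hayashi showed that auxiliary variables keep a mean-field transformer from collapsing to a point, and that measurable prompt kernels realize every law on the sphere $\mathbb S^{d-1}$ as an energy-maximizing output. We determine what remains realizable when the kernel is $L$-Lipschitz in a $k$-dimensional label and attracts tokens with equal labels. For sequence positions ($k=1$), a law is realizable exactly when its support lies on a curve of finite length. If the shortest such curve has length $\ell$, the least possible $L$ is of order $\sqrt{1+\ell}$. For general labels, every law is realizable if and only if $k\ge d-1$. Below this threshold, the optimal worst-case Wasserstein error is of order $L^{-k(k+1)/(d-1-k)}$. The dimensional obstruction also governs inference. For attractive multi-head kernels and almost every input, the limiting tokens concentrate on a $k$-dimensional set, with bounds independent of the number of tokens.

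## 1. Introduction

A self-attention block applied many times with shared weights can be modeled by particles that ascend an interaction energy on the sphere [GLPR25]. In the basic model, almost every input ends in a single cluster [CRMB24, PRY25]. This is called *mode collapse*.

Imaizumi, Koyama, Isobe and Hayashi [IKIH26] attach a frozen label, such as a position or a prompt, to each token. In their USA-AV model (unnormalized self-attention with auxiliary variables), tokens may collapse at each label while the cluster location moves with the label. They also prove a universality theorem: every law on the sphere is the content marginal of an energy maximizer for a suitable prompt gauge.

Those gauges are merely measurable, whereas the mean-field limit in the same paper is proved for kernels that are Lipschitz in the labels. A Lipschitz gauge plainly has Lipschitz maximizers. With several heads or general relative encodings, however, there is no formula for the maximizers. They may jump, and inference may stop at a local maximum. This leads to our research questions: *Which output laws can a Lipschitz attention kernel produce, and how large must its Lipschitz constant be? Can inference create more dimensions than the label has?*

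### 1.1. Contributions

We work with kernels that attract tokens with equal labels. This holds for the distance-bias, RoPE, cosine Toeplitz and prompt examples of [IKIH26].

- **A traveling salesman law for positions.** We characterize the realizable laws and determine the least Lipschitz constant for each, up to constant factors (Theorem 1). Two attention heads already attain the optimal square-root scaling, while a gauge pays linearly (Theorem 2, Example 3).
- **The threshold for universality.** Exact universality holds precisely when $k\ge d-1$. We find the sharp approximation rate for every smaller $k$ (Theorem 3).
- **Dimensional collapse from almost every input.** The limits of the particle flow concentrate on $k$-dimensional sets, whether or not they maximize the energy (Theorem 4).
- **An exact form of the conditional Dirac principle.** We characterize the graphs that occur as maximizers (Proposition 1). Some attraction hypothesis is necessary: Theorem 3 of [IKIH26] is false as stated (Example 1).

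### 1.2. Notation

Let $d\ge2$ and $\mathbb S=\mathbb S^{d-1}$, with uniform law $\sigma$. We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the maximum norm on labels, $P_x^\perp$ for the tangent projection, and $W_1$ for the 1-Wasserstein distance. Fix $\beta>0$ and put $h_0(x,y)=\beta^{-1}e^{\beta\langle x,y\rangle}$. Positive constants $c,C$ depend only on $d,k,\beta$. In Section 5 and Appendix E they may also depend on the kernel.

## 2. Fixed-Auxiliary Framework with Attraction

### 2.1. Preparation: the USA-AV model

The label space is $\mathcal A=[0,1]^k$ with Lebesgue measure $\rho$. A kernel is a continuous symmetric function $h_{\xi\zeta}(x,y)$ of two points $(x,\xi),(y,\zeta)\in\mathbb S\times\mathcal A$. We always require the spherical gradient $\nabla_xh$ to be Lipschitz in all variables, as in the mean-field limit of [IKIH26]. The energy and potential of a joint law $\mu$ are

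$$
\mathcal E[\mu]=\frac12\iint h\,d\mu\,d\mu,\qquad \Phi_\xi(x)=\int h_{\xi\zeta}(x,y)\,d\mu(y,\zeta).
$$

A *maximizer* maximizes $\mathcal E$ among laws with label marginal $\rho$. One exists by compactness. Its *output* is its marginal on $\mathbb S$. For a Borel map $G:\mathcal A\to\mathbb S$, let $\Gamma[G]$ be the law of $(G(\xi),\xi)$ under $\rho$.

For $n$ tokens with fixed labels, inference is the flow

$$
\dot x_i=\frac1n\sum_{j=1}^n\nabla_xh_{\xi_i\xi_j}(x_i,x_j). \tag{1}
$$

### 2.2. Attractive Lipschitz kernels

For a function $g$ on $\mathbb S\times\mathbb S$, write $\square g=g(x',y')-g(x,y')-g(x',y)+g(x,y)$.

**Definition 1.** For $L\ge1$, the class $\mathcal K_L$ consists of the kernels with the following two properties.

**(A) Attraction at equal labels.** For every $\xi$ and every finite signed measure $\eta$ on $\mathbb S$ of total mass zero,
$$\iint h_{\xi\xi}\,d\eta\,d\eta\ge\Big\|\int x\,d\eta\Big\|^2 .$$

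**(L) Lipschitz dependence on labels.** If $|\xi-\xi'|,|\zeta-\zeta'|\le r$, then $g=h_{\xi\zeta}-h_{\xi'\zeta'}$ satisfies
$$|g(x,y)-g(x',y)|\le Lr\|x-x'\|,\qquad |\square g|\le Lr\|x-x'\|\,\|y-y'\|.$$

Condition (A) also fixes the scale of the kernel. It places no sign restriction on interactions between distant labels.

Our main examples are the *multi-head kernels*

$$
h_{\xi\zeta}(x,y)=\sum_{a=1}^H b_a(\xi,\zeta)\,\beta_a^{-1}\exp\big(\beta_a\langle x,A_a(\xi,\zeta)y\rangle\big). \tag{2}
$$

Here $\beta_a>0$, the scalars $b_a$ and matrices $A_a$ are Lipschitz, $b_a$ is symmetric, and $A_a(\zeta,\xi)=A_a(\xi,\zeta)^{\mathsf T}$. At equal labels we require

$$b_a\ge0,\qquad A_a\succeq0,\qquad \sum_ab_aA_a\succeq I.$$

Then every term of the exponential series at equal labels is a positive semidefinite kernel, and the linear terms give (A). Hence (2) lies in some $\mathcal K_L$.

All our obstructions come from one inequality, which says that tokens with nearby labels gain energy by moving together.

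**Lemma 1 (Collective displacement).** *Let $h\in\mathcal K_L$, and let $J\subset\mathcal A$ be a Borel set of diameter at most $1/(16dL)$. Let $(x,x',\xi)$ be a random element of $\mathbb S\times\mathbb S\times\mathcal A$ such that $v=x'-x$ vanishes when $\xi\notin J$. Denote the laws of $(x,\xi)$ and $(x',\xi)$ by $\mu$ and $\mu'$, and the potential of $\mu$ by $\Phi$. Then*

$$
\mathcal E[\mu']-\mathcal E[\mu]\ge\mathbb E\big[\Phi_\xi(x')-\Phi_\xi(x)\big]+\frac12\|\mathbb Ev\|^2-\frac{(\mathbb E\|v\|)^2}{32d}.
$$

## 3. Exact Realization via Positional Encoding

### 3.1. The traveling salesman law

For a law $\nu$ on $\mathbb S$, let $\ell(\nu)$ be the infimum of the lengths of curves in $\mathbb R^d$ that contain $\operatorname{supp}\nu$. Let $\Lambda(\nu)$ be the infimum of all $L\ge1$ such that $\nu$ is the output of some maximizer of some $h\in\mathcal K_L$. We set $\inf\emptyset=\infty$.

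**Theorem 1 (Cost of exact realization).** *Let $k=1$. For every law $\nu$ on $\mathbb S$,*

$$
\frac{\sqrt{\ell(\nu)}}{21d}\le\Lambda(\nu)\le C\sqrt{1+\ell(\nu)}.
$$

*In particular, $\nu$ is realizable if and only if $\ell(\nu)<\infty$. In that case the upper bound is achieved by a kernel with a unique maximizer.*

Up to constants, the cost depends only on the support, however little mass its parts carry. Sets that lie on curves of finite length are described geometrically by the analyst's traveling salesman theorem [Jon90, Oki92].

The kernel in the upper bound is a distance-bias head plus a label-dependent token-wise potential. For Lipschitz graphs, attention alone suffices, in every label dimension.

**Theorem 2 (Two heads).** *Let $G:\mathcal A\to\mathbb S$ be $K$-Lipschitz. There is a kernel of the form (2), with two heads, that belongs to $\mathcal K_L$ for some $L\le C(1+K)^{1/(k+1)}$ and whose maximizers are exactly $\Gamma[G]$ and $\Gamma[-G]$.*

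### 3.2. Which graphs maximize the energy

The principle behind Theorem 1 holds for every $k$. Let $\mathcal Q_m$ be the partition of $\mathcal A$ into $m^k$ cubes of side $1/m$. Define

$$
\omega_\delta G(\xi)=\sup_{\zeta\in\mathcal A,\ |\zeta-\xi|<\delta}\|G(\zeta)-G(\xi)\|,\qquad
V_m(G)=\max_{Q\in\mathcal Q_m}\ \sup_{\delta>0}\ \frac1\delta\int_Q\omega_\delta G\,d\rho .
$$

The scales $\delta\ge1/m$ contribute at most $2$ to $V_m(G)$.

**Proposition 1 (Maximizing graphs).**

1. *Let $h\in\mathcal K_L$ and $m=\lceil16dL\rceil$. Every maximizer equals $\Gamma[G]$ for a Borel map $G$ with $V_m(G)\le25dL$.*
2. *Let $G$ be Borel and $V_m(G)<\infty$ for some $m$. Then $\Gamma[G]$ is the unique maximizer of a kernel in $\mathcal K_L$ with $L\le C(m+V_m(G))$.*

This explains the square root in Theorem 1. Attraction is guaranteed on windows of width about $1/L$. Within each window the output can travel a distance of order $L$, and there are about $L$ windows.

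## 4. Fixed Prompts and the Threshold for Universality

We now regard $\xi$ as a prompt with $k$ continuous parameters. Let $\mathcal O_L$ be the set of outputs of maximizers of kernels in $\mathcal K_L$.

**Theorem 3 (Universality and the optimal rate).** *There is a constant $L_0=L_0(d,k,\beta)$ such that the following hold.*

1. *If $k\ge d-1$, every law on $\mathbb S$ is the output of the unique maximizer of a kernel in $\mathcal K_{L_0}$.*
2. *If $k<d-1$, then for all $L\ge L_0$,*
$$
c\,L^{-\frac{k(k+1)}{d-1-k}}\le\sup_\nu\ \inf_{\nu'\in\mathcal O_L}W_1(\nu,\nu')\le C\,L^{-\frac{k(k+1)}{d-1-k}}.
$$
*The lower bound already holds for $\nu=\sigma$.*

Thus, at the threshold, a single Lipschitz constant serves every target. Below it, no finite constant realizes the uniform law.

## 5. Inference from Almost Every Input

The flow (1) need not find a global maximizer, and its limit need not be a graph. The dimensional obstruction nevertheless persists.

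**Theorem 4 (Dimensional collapse).** *Fix a multi-head kernel (2). For every $n$, all labels $\xi_1,\dots,\xi_n\in\mathcal A$, and almost every input in $\mathbb S^n$, the flow (1) converges to a configuration $(x_i)$ with the following properties. The constants do not depend on $n$, the labels or the input.*

1. *For every $\varepsilon\in(0,1)$, all but at most $\varepsilon n$ of the pairs $(x_i,\xi_i)$ lie on the graphs of at most $C\varepsilon^{-(d-1)}$ maps $\mathcal A\to\mathbb S$, each with Lipschitz constant at most $C/\varepsilon$.*
2. *For every $0<\alpha<1/k$ and every integer $N\ge1$, the output $\frac1n\sum_i\delta_{x_i}$ is within $W_1$-distance $C_\alpha N^{-\alpha}$ of a law with at most $N$ atoms.*

Here $\mathbb S^n$ denotes the product of $n$ copies of $\mathbb S$. By part 1 and the Arzelà–Ascoli theorem, every weak limit of these outputs is carried by countably many Lipschitz images of $[0,1]^k$. If $k<d-1$, the outputs therefore stay a fixed distance from $\sigma$, however long the sequence is.

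The exponent in part 2 cannot exceed $1/k$ when $k\le d-1$. Take the gauge kernel $h_0(\Psi(\xi)^{\mathsf T}x,\Psi(\zeta)^{\mathsf T}y)$, with $\Psi:\mathcal A\to O(d)$ smooth and $\xi\mapsto\Psi(\xi)u$ an embedding for every $u$ in a small closed cap. The variables $\Psi(\xi_i)^{\mathsf T}x_i$ follow the label-free flow. If they start in the cap, they merge at a point of it [GLPR25, Lemma 6.4]. For labels on a grid with $n\gg N$, every $N$-atom approximation then has error at least $cN^{-1/k}$.

The proof of Theorem 4 applies Lemma 1 to infinitesimal displacements. It shows that each token sits at a nondegenerate local maximum of its potential, and that the reciprocal curvatures have bounded average. Nondegenerate maxima move in a Lipschitz way with the label.

## 6. Examples

Throughout this section $k=1$.

**Example 1 (Attraction is needed).** Let $h_{st}(x,y)=-e^{-|s-t|}\langle x,y\rangle$. This kernel meets the regularity assumptions of [IKIH26] and satisfies (L). If $a(s)$ is the barycenter of the conditional law at $s$, then

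$$\mathcal E[\mu]=-\frac12\iint e^{-|s-t|}\langle a(s),a(t)\rangle\,ds\,dt.$$

The Fourier transform of $e^{-|t|}$ is strictly positive, so the energy is negative unless $a=0$ almost everywhere. Hence $\sigma\otimes\rho$ is a maximizer, and no graph law is.

This contradicts Theorem 3 of [IKIH26]. Its proof replaces all conditional laws by best responses at once and omits the resulting quadratic term. The explicit RoPE and prompt constructions of that paper are unaffected.

**Example 2 (Circles and nets).** Every law on a circle, including a Cantor law, is realizable with a bounded Lipschitz constant. Suppose instead that $\operatorname{supp}\nu$ is a maximal $\varepsilon$-separated subset of $\mathbb S$, with $\varepsilon\le1$. Separation and a spanning tree give $\ell(\nu)\asymp\varepsilon^{-(d-2)}$. Thus $\Lambda(\nu)\asymp\varepsilon^{-(d-2)/2}$, whatever the weights are.

**Example 3 (Gauges are quadratically wasteful).** Suppose that a gauge kernel belongs to $\mathcal K_L$, and put $A=\Psi(s)\Psi(t)^{\mathsf T}$. Applying (L) to $h_{ss}-h_{st}$ with $x=y$ and $x'=Ay$ gives

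$$\|y-Ay\|^2\le2\beta^{-1}\big(e^\beta-e^{\beta\langle y,Ay\rangle}\big)\le L|s-t|\,\|y-Ay\|.$$

So the maximizing curves $s\mapsto\Psi(s)u$ have length at most $L$. By Theorem 2, two heads realize the arc-length law of any spherical curve of length $L^2$ with a Lipschitz constant of order $L$.

## 7. Conclusion and Future Directions

Auxiliary variables prevent collapse to a point, but under attraction the dimension of the output is bounded by that of the label. For positions, the remaining expressive power is measured by the shortest curve through the target.

The realization results are variational, and we do not claim that the flow reaches the constructed maximizer from every input. For general targets they use a token-wise potential that is only $C^{1,1}$. Characterizing the outputs of pure multi-head kernels remains open, as does the endpoint $\alpha=1/k$ in Theorem 4. Our arguments also need a symmetric kernel, so they do not cover causal masks or RoPE with unrotated values [Ye26].

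## Appendix A. Related Work

### A.1. Expressivity and equilibria of attention

The model and the realization problem come from [IKIH26]. Universality with depth-dependent weights is proved in [GRR24]. Without labels, the dimension of local minimizers of interaction energies is studied in [BCLR13]. The closest result to Theorem 4 is [AGR26], which gives singularity and atomicity theorems for label-free attention with a perceptron potential. Theorem 4 treats labeled multi-head kernels and identifies the sharp dimension, uniformly in $n$.

### A.2. Quadratic problems with one fixed marginal

Such problems also arise in dimension reduction, where optimizers are known to be maps for broad classes of costs [MP24, CNW24]. Proposition 1(1), which we use as a tool, is a quantitative form of the localized perturbation argument of Murray and Pickarski [MP24]. They also observe numerically that particle descent can stop at configurations that are not maps. Our main concern is the converse construction, the resulting classification of output laws, and the structure of those non-optimal limits.

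### A.3. Tools

Integrated oscillation goes back to Keller [Kel85], and Lemma 2 is a Whitney-type construction. The oscillation bound for convex gradients in Appendix D is of the kind proved in [CDM24]. Space-filling curves are used to generate laws from low-dimensional noise in [BT18]. The polynomial approximation in Appendix E follows Yomdin's method [YC04].

## Appendix B. Proofs for the Variational Framework

We use the following bound for a uniform $e\in\mathbb S$:

$$
\mathbb E|\langle v,e\rangle|\ge\sqrt{2/(\pi d)}\,\|v\|. \tag{3}
$$

It follows by writing a standard Gaussian vector as $Re$, where $R$ is independent of $e$ and $\mathbb ER\le\sqrt d$.

### B.1. Proof of Lemma 1

Let $(y,y',\zeta)$ be an independent copy of $(x,x',\xi)$. Expanding the energy gives

$$
\mathcal E[\mu']-\mathcal E[\mu]=\mathbb E\big[\Phi_\xi(x')-\Phi_\xi(x)\big]+\tfrac12\mathbb E\,\square h_{\xi\zeta}. \tag{4}
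$$

The increment $\square$ vanishes unless both labels lie in $J$. Fix $\xi_0\in J$. By (L),

$$\mathbb E\,\square h_{\xi\zeta}\ge\mathbb E\,\square h_{\xi_0\xi_0}-\frac{(\mathbb E\|v\|)^2}{16d}.$$

Applying (A) to $\eta=\operatorname{Law}(x')-\operatorname{Law}(x)$ gives $\mathbb E\,\square h_{\xi_0\xi_0}\ge\|\mathbb Ev\|^2$. ∎

### B.2. Proof of Proposition 1(1)

**(1) First variation.** Let $\mu$ be a maximizer. Since $\Phi$ is jointly continuous, there is a Borel map $G$ with $G(\xi)\in\arg\max\Phi_\xi$ for every $\xi$. The derivative of the energy along the segment from $\mu$ to $\Gamma[G]$ is $\int(\max\Phi_\xi-\Phi_\xi(x))\,d\mu$, and it cannot be positive. Thus $x\in\arg\max\Phi_\xi$ for $\mu$-almost every $(x,\xi)$.

**(2) Every displacement has a quadratic cost.** Let $Q\in\mathcal Q_m$, and take any triple as in Lemma 1 with $J=Q$ and $(x,\xi)\sim\mu$. Put $a=\mathbb E\|v\|$. By (3) and symmetry, some unit vector $e$ satisfies $\mathbb E\langle v,e\rangle_+\ge a/\sqrt{2\pi d}$.

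Perform the displacement only on the event $\langle v,e\rangle>0$. The energy cannot increase, and $\Phi_\xi(x)-\Phi_\xi(x')\ge0$ almost surely by Step 1. Lemma 1 therefore gives

$$
\mathbb E\big[\Phi_\xi(x)-\Phi_\xi(x')\big]\ge\Big(\frac1{4\pi}-\frac1{32}\Big)\frac{a^2}d\ge\frac{a^2}{25d}. \tag{5}
$$

For $x'=G(\xi)$ on $Q$, the left side vanishes. Hence $\mu=\Gamma[G]$.

**(3) Oscillation.** On $Q$, take $x=G(\xi)$ and $x'=G(\zeta)$, where $\zeta=\zeta(\xi)$ is Borel and $|\zeta-\xi|<\delta$. Since $x'$ maximizes $\Phi_\zeta$, condition (L) yields

$$\Phi_\xi(x)-\Phi_\xi(x')\le(\Phi_\xi-\Phi_\zeta)(x)-(\Phi_\xi-\Phi_\zeta)(x')\le L\delta\|v\|.$$

By (5), $a\le25dL\delta$.

Choose labels $\zeta_1,\zeta_2,\dots$ such that the points $(G(\zeta_j),\zeta_j)$ are dense in the graph of $G$. The supremum defining $\omega_\delta G$ can be taken over these labels, which also proves its measurability. Let $\zeta(\xi)$ be the best admissible choice among $\xi,\zeta_1,\dots,\zeta_N$. Monotone convergence as $N\to\infty$ gives $\int_Q\omega_\delta G\le25dL\delta$. ∎

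### B.3. A regular penalty for an arbitrary graph

The obvious penalty $\|x-G(\xi)\|^2$ is as irregular in $\xi$ as $G$ is. The following substitute is uniformly regular.

**Lemma 2.** *For every $G:\mathcal A\to\mathbb S$ there are nonnegative $C^1$ functions $D_\xi$ on $\mathbb R^d$, with $D_\xi(G(\xi))=0$, such that $D_\xi(x)$ and $\nabla D_\xi(x)$ are $C$-Lipschitz in $(x,\xi)$ and*

$$
\|x-G(\xi)\|\le10\Big(\omega_\delta G(\xi)+\delta+\frac{D_\xi(x)}\delta\Big)\qquad(x\in\mathbb S,\ \delta>0). \tag{6}
$$

*The constant $C$ does not depend on $G$.*

*Proof.* For $j\ge0$, let $r_j=2^{-j}$ and let $\mathcal N_j$ be a maximal $r_j$-separated subset of $\mathbb S$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on the unit ball and vanishes where $\|x\|\ge2$. For $z\in\mathcal N_j$, set

$$
F_{j,z}=\{\zeta:\|G(\zeta)-z\|\notin(3r_j,12r_j)\},\qquad a_{j,z}(\xi)=\min\{r_j,\operatorname{dist}(\xi,F_{j,z})\},
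$$

with $\operatorname{dist}(\xi,\emptyset)=\infty$. Define

$$D_\xi(x)=\sum_{j\ge0}\sum_{z\in\mathcal N_j}r_j\,a_{j,z}(\xi)\,\chi\Big(\frac{x-z}{r_j}\Big).$$

Write $R=\|x-G(\xi)\|$. A summand and its $x$-derivatives vanish unless $\|x-z\|<2r_j$ and $3r_j<\|G(\xi)-z\|<12r_j$. These conditions force $r_j<R<14r_j$. So at most $C$ summands are active at any $(x,\xi)$, and none is active at $x=G(\xi)$.

Away from $G(\xi)$ the sum is locally finite, and

$$D_\xi\le CR^2,\qquad\|\nabla D_\xi\|\le C\min(R,1),\qquad\|\nabla^2D_\xi\|\le C.$$

This gives the regularity in $x$. Each $a_{j,z}$ is 1-Lipschitz, and a comparison of two labels at a fixed $x$ involves at most $2C$ summands. This gives the regularity in $\xi$.

To prove (6), we may assume $\omega_\delta G(\xi)<R/10$ and $\delta<R/10$. Choose $j$ with $5r_j<R\le10r_j$, and $z\in\mathcal N_j$ with $\|x-z\|\le r_j$. Then $4r_j<\|G(\xi)-z\|\le11r_j$. Every $\zeta\in F_{j,z}$ therefore satisfies $\|G(\zeta)-G(\xi)\|\ge r_j\ge R/10$, and so $|\zeta-\xi|\ge\delta$. Thus $a_{j,z}(\xi)\ge\delta$, and $D_\xi(x)\ge r_j\delta\ge R\delta/10$. ∎

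### B.4. Proof of Proposition 1(2)

Put $V=V_m(G)$ and $b(\xi,\zeta)=e^{-m|\xi-\zeta|}$. For $\kappa>0$ to be chosen, define

$$
U_\xi(x)=-\int b(\xi,\zeta)h_0(x,G(\zeta))\,d\zeta-\kappa D_\xi(x),
$$
$$
h_{\xi\zeta}(x,y)=b(\xi,\zeta)h_0(x,y)+U_\xi(x)+U_\zeta(y).
$$

The terms $U$ contribute neither to (A) nor to $\square h$. Since $b$ is $m$-Lipschitz in each label, Lemma 2 gives $h\in\mathcal K_{C(m+\kappa)}$.

For any $\mu$ with label marginal $\rho$ and any $Q\in\mathcal Q_m$, set

$$e_Q=\int_{\mathbb S\times Q}\|x-G(\xi)\|\,d\mu,\qquad D_Q=\int_{\mathbb S\times Q}D_\xi(x)\,d\mu.$$

Integrating (6) gives $e_Q\le10\big((V+1)\delta+D_Q/\delta\big)$ for all $\delta>0$. Hence $D_Q\ge e_Q^2/(400(V+1))$.

Now expand around $\Gamma[G]$ as in (4). The first part of $U$ cancels the linear term of $bh_0$. Using $|\square h_0|\le C\|x-x'\|\|y-y'\|$, we obtain

$$
\mathcal E[\mu]-\mathcal E[\Gamma[G]]\le-\kappa\sum_QD_Q+C\sum_{Q,Q'}\Big(\sup_{Q\times Q'}b\Big)e_Qe_{Q'}.
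$$

The symmetric matrix $(\sup_{Q\times Q'}b)$ has row sums bounded in terms of $k$, so the last term is at most $C_1\sum_Qe_Q^2$. With $\kappa=800C_1(V+1)$, the right side is at most $-C_1\sum_Qe_Q^2$. This is negative unless $\mu=\Gamma[G]$. ∎

## Appendix C. Proofs for Section 3.1

### C.1. Proof of Theorem 1

**(1) Lower bound.** Let $\nu$ be the output of a maximizer for $h\in\mathcal K_L$. Summing Proposition 1(1) over at most $17dL$ intervals gives $\nu=G_\#\rho$ with

$$\int_0^1\omega_\delta G\le V\delta,\qquad V=425d^2L^2.$$

Join the averages of $G$ over consecutive intervals of length $1/n$ by segments. Letting $\delta\downarrow1/n$, we see that this polygon has length at most

$$n\int_0^{1-1/n}\|G(s+1/n)-G(s)\|\,ds\le V.$$

The step functions of averages converge to $G$ in $L^1$, so every point of $\operatorname{supp}\nu$ is a limit of vertices. By Arzelà–Ascoli, a subsequence of the polygons converges to a curve of length at most $V$ that contains $\operatorname{supp}\nu$. Thus $\ell(\nu)\le(21dL)^2$.

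**(2) Parametrizing the target.** Let $\ell(\nu)<\infty$ and $m=\lceil\sqrt{1+\ell(\nu)}\rceil$. Take a 1-Lipschitz curve $\gamma:[0,m^2]\to\mathbb R^d$ that contains $\operatorname{supp}\nu$. Push $\nu$ forward by the time of first visit, and let $q$ be the quantile function of the resulting law. On $(0,1)$, the function $q$ is nondecreasing and takes values in the closed set $\gamma^{-1}(\operatorname{supp}\nu)$. Hence $G_0=\gamma\circ q$ is sphere-valued and has law $\nu$.

**(3) Spreading the variation.** The variation of $G_0$ may be concentrated in a short interval, so we rearrange it. Cut $(0,1)$ at the multiples of $1/m$ and at the points where $q$ crosses a multiple of $m$. This produces at most $2m$ open intervals. Each has length at most $1/m$, and $G_0$ has variation at most $m$ on each.

Call an interval *long* if its length is at least $1/(4m)$. The short intervals have total length at most $1/2$. So there are at least $m/2$ long intervals and at most $3m/2$ short ones. Reorder them by translation, placing at most three short intervals after each long one. Let $G$ be the rearranged map, with arbitrary values in $\mathbb S$ at the endpoints. Its law is still $\nu$.

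An interval of length $3/m$ meets a bounded number of pieces, so $G$ has variation at most $Cm$ on it. For $Q\in\mathcal Q_m$, let $f$ be the cumulative variation of $G$ on $Q$ and its neighbors, extended by constants. For $\delta<1/m$,

$$\int_Q\omega_\delta G\le\int_{\mathbb R}\big(f(s+\delta)-f(s-\delta)\big)\,ds\le Cm\delta.$$

Thus $V_m(G)\le Cm$, and Proposition 1(2) applies. ∎

### C.2. Proof of Theorem 2

**(1) The kernel.** Let $m=\lceil(1+K)^{1/(k+1)}\rceil$ and $b=e^{-m|\xi-\zeta|}$. The force that the head $bh_0$ exerts along the graph is

$$f(\xi)=P^\perp_{G(\xi)}\int b(\xi,\zeta)e^{\beta\langle G(\xi),G(\zeta)\rangle}G(\zeta)\,d\zeta.$$

We have $\int b\,d\zeta\le Cm^{-k}$ and $\|\nabla_\xi b\|\le Cmb$ almost everywhere. Hence $\|f\|\le Cm^{-k}$ and $\operatorname{Lip}f\le Cm^{-k}(m+K)$.

Put $\varepsilon=C_2m^{-k}$, $u=f/(\varepsilon e^\beta)$ and $g=G-u$, where $C_2$ is large enough that $\|u\|\le1$. Define

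$$h_{\xi\zeta}(x,y)=b(\xi,\zeta)h_0(x,y)+\varepsilon\beta^{-1}\exp\big(\beta\langle x,g(\xi)\rangle\langle y,g(\zeta)\rangle\big).$$

This has the form (2), with $A_1=I$ and $A_2=g(\xi)g(\zeta)^{\mathsf T}$. It satisfies (L) with $L\le C(m+\varepsilon(m+K))$. This is at most $Cm$ once $C_2$ is fixed.

**(2) The first head.** Let $\mu$ have label marginal $\rho$. Set

$$v=x-G(\xi),\qquad t=\langle x,G(\xi)\rangle=1-\tfrac12\|v\|^2,\qquad \bar t=\int t\,d\mu.$$

The energy is invariant under $x\mapsto-x$, so we may assume $\bar t\ge0$. Let $\Delta_1,\Delta_2$ be the contributions of the two heads to $\mathcal E[\mu]-\mathcal E[\Gamma[G]]$. Taylor's formula and $\langle G(\xi),v\rangle=-\|v\|^2/2$ give

$$\Delta_1\le\int\langle f,v\rangle\,d\mu+Cm^{-k}\int\|v\|^2d\mu.$$

**(3) The second head.** Since $u\perp G$, we have $\langle x,g\rangle=t-\langle u,v\rangle$. Put $F(t,t')=\beta^{-1}e^{\beta tt'}$, where primes refer to the second token. Between $(t,t')$ and its perturbed value, $\nabla F$ differs from $(e^\beta,e^\beta)$ by at most $C(\|v\|+\|v'\|)$. Therefore

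$$
F\big(t-\langle u,v\rangle,\,t'-\langle u',v'\rangle\big)\le F(t,t')-e^\beta\big(\langle u,v\rangle+\langle u',v'\rangle\big)+C\|u\|_\infty\big(\|v\|^2+\|v'\|^2\big).
$$

On $[-1,1]$, the function $\beta^{-1}e^{\beta s}$ lies below its chord, whose slope is at least $1$. So $F(t,t')\le F(1,1)-(1-tt')$. Also,

$$\iint(1-tt')\,d\mu\,d\mu=1-\bar t^{\,2}\ge1-\bar t=\tfrac12\int\|v\|^2d\mu.$$

Since $\varepsilon e^\beta u=f$, these estimates give

$$\Delta_2\le-\int\langle f,v\rangle\,d\mu-\Big(\frac\varepsilon4-Cm^{-k}\Big)\int\|v\|^2d\mu.$$

The constants in Steps 2 and 3 do not depend on $C_2$. For large $C_2$, we get $\Delta_1+\Delta_2<0$ unless $\mu=\Gamma[G]$. ∎

## Appendix D. Proof of Theorem 3

Write $p=d-1$. A continuous surjection between compact metric spaces has a Borel right inverse, so laws can be lifted through it.

**(1) Universality for $k\ge p$.** Choose a Lipschitz surjection $\pi:[0,1]^k\to\mathbb S$, and lift $\nu$ to a law $\tilde\nu$ on the cube. By Brenier's theorem [Bre91], there is a convex function $\phi$ with $(\nabla\phi)_\#\rho=\tilde\nu$. We may take $\phi$ on $\mathbb R^k$ to be a supremum of affine functions with slopes in the cube, with $\phi(0)=0$. Let $T$ be a Borel selection of its subgradients.

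Fix $\xi$ and $\delta<1$. The function $f(w)=\phi(\xi+w)-\phi(\xi)-\langle T(\xi),w\rangle$ is convex and nonnegative. Its subgradients on $\{|w|<\delta\}$ have norm at most $\delta^{-1}\sup_{|w|\le2\delta}f$. By Jensen's inequality, this supremum is at most $3^k$ times the mean of $f$ on $\{|w|\le3\delta\}$. If $\theta$ is the uniform density on that cube, we obtain

$$\omega_\delta T(\xi)\le3^k\delta^{-1}(\phi*\theta-\phi)(\xi).$$

Fix a smooth compactly supported $\psi\ge\mathbf 1_{\mathcal A}$. Since $\phi*\theta\ge\phi$ and $\theta$ is even,

$$\int_{\mathcal A}(\phi*\theta-\phi)\le\int\psi\,(\phi*\theta-\phi)=\int\phi\,(\psi*\theta-\psi)\le C\delta^2.$$

Thus $V_1(\pi\circ T)\le C$, and Proposition 1(2) proves part 1.

**(2) Lower bound for $k<p$.** By Proposition 1(1), each $\nu'\in\mathcal O_L$ equals $G_\#\rho$ with $\int_{\mathcal A}\omega_\delta G\le CL^{k+1}\delta$. Replace $G$ on each cube of $\mathcal Q_n$ by its value at the center. This gives a law with at most $n^k$ atoms within $W_1$-distance $CL^{k+1}/n$ of $\nu'$.

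Caps of radius $cn^{-k/p}$ around those atoms cover at most half of the mass of $\sigma$. Hence

$$W_1(\nu',\sigma)\ge cn^{-k/p}-CL^{k+1}/n.$$

Take $n=\lceil C_3L^{(k+1)p/(p-k)}\rceil$ with $C_3$ large.

**(3) A hierarchical parametrization.** Let $P:[0,1]\to\mathbb S$ be a $1/p$-Hölder surjection, obtained from a Hilbert curve. Choose a nondecreasing $q:[0,1]\to[0,1]$ such that $P\circ q$ has law $\nu$. Let $Z:\mathcal A\to[0,1]$ interleave binary digits. It preserves measure, so $G_0=P\circ q\circ Z$ has law $\nu$.

The map $Z$ sends each dyadic cube $R$ into a closed dyadic interval of the same measure. Let $w_R$ be the increment of $q$ across that interval. The weights $w_R$ are additive under subdivision, their total is at most $1$, and $\operatorname{diam}G_0(R)\le Cw_R^{1/p}$. Summing over the descendants of a cube $Q$ at depth $j$, Hölder's inequality gives

$$
\sum_Rw_R^{1/p}\le2^{jk(1-1/p)}w_Q^{1/p}. \tag{7}
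$$

Let $m$ be a power of two. For $Q\in\mathcal Q_m$ with $w_Q>0$, let $n_Q$ be the largest power of two such that

$$
n_Q^{1-k/p}w_Q^{1/p}\le m^k. \tag{8}
$$

Put $n_Q=1$ if $w_Q=0$. Divide $Q$ into $n_Q^k$ equal cubes. On each of them, let $G$ be constant and equal to one of the values that $G_0$ takes there.

**(4) Oscillation of $G$.** The labels in $Q$ whose $\delta$-neighborhood in $\mathcal A$ leaves $Q$ have measure at most $C\delta m^{1-k}$. For any other label, consider the smallest cube $R$ of depth at most $\log_2n_Q$ that contains this neighborhood. If $R$ has the final depth, then $\omega_\delta G=0$. Otherwise $\omega_\delta G\le Cw_R^{1/p}$, and the label is within $\delta$ of a hyperplane bisecting $R$. At depth $j$, such labels in $R$ have measure at most $C\delta(2^jm)^{1-k}$. By (7) and (8),

$$\int_Q\omega_\delta G\le C\delta m^{1-k}\Big(1+\sum_{1\le 2^j<n_Q}2^{j(1-k/p)}w_Q^{1/p}\Big)\le Cm\delta.$$

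So $G_\#\rho\in\mathcal O_{C_4m}$ by Proposition 1(2).

**(5) Approximation error.** By (7) and the maximality of $n_Q$,

$$\int_Q\|G-G_0\|\le Cm^{-k}n_Q^{-k/p}w_Q^{1/p}\le Cm^{-k}\,m^{-k^2/(p-k)}\,w_Q^{1/(p-k)}.$$

Since $p-k\ge1$, Jensen's inequality gives $m^{-k}\sum_Qw_Q^{1/(p-k)}\le m^{-k/(p-k)}$. Therefore

$$W_1(G_\#\rho,\nu)\le Cm^{-k(k+1)/(p-k)}.$$

Choose the largest power of two $m$ with $C_4m\le L$. ∎

## Appendix E. Proof of Theorem 4

Fix $L$ with $h\in\mathcal K_L$, and write $p=d-1$.

**(1) The limit is second-order critical.** The flow (1) is the gradient ascent of an analytic function on a compact manifold, namely $n$ times the empirical energy. Every trajectory converges, by Łojasiewicz's theorem. The initial points that converge to a critical point whose Hessian has a positive eigenvalue form a null set [GLPR25, Lemma A.1].

So fix a critical configuration $(x_i)$ with negative semidefinite Hessian, and let $\Phi$ be the potential of its empirical law. Then $\nabla\Phi_{\xi_i}(x_i)=0$. Let $H_i$ be minus the spherical Hessian of $\Phi_{\xi_i}$ at $x_i$, and let $\lambda_i\le C$ be its smallest eigenvalue.

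**(2) Reciprocal curvatures have bounded average.** Let $m=\lceil16dL\rceil$ and $Q\in\mathcal Q_m$. Take tangent vectors $v_i$ at $x_i$ that vanish for $\xi_i\notin Q$, and put $a=\frac1n\sum_i\|v_i\|$. By (3), there are signs with

$$\Big\|\frac1n\sum_i\pm v_i\Big\|\ge\sqrt{2/(\pi d)}\,a.$$

Move each token for time $t$ along the geodesic with velocity $\pm v_i$. The energy increases by at most $o(t^2)$. Apply Lemma 1 with a uniformly random index, divide by $t^2/2$, and let $t\to0$. This gives

$$\frac1n\sum_i\langle v_i,H_iv_i\rangle\ge\Big(\frac2\pi-\frac1{16}\Big)\frac{a^2}d\ge\frac{a^2}{2d}.$$

Moving one token shows that $\lambda_i>0$. For $\xi_i\in Q$, now let $v_i$ be a lowest eigenvector of $H_i$ of length $1/\lambda_i$. The left side then equals $a$, so $a\le2d$. Summing over $Q$,

$$
\frac1n\sum_{i=1}^n\frac1{\lambda_i}\le B:=2dm^k. \tag{9}
$$

**(3) Coordinates.** Cover $\mathbb S$ by finitely many smooth embeddings $\psi:[0,1]^p\to\mathbb S$, and assign each token to one that contains it. It suffices to treat one chart. Put $u_i=\psi^{-1}(x_i)$ and $F_\xi=\nabla(\Phi_\xi\circ\psi)$.

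By (2), the maps $F_\xi$ are bounded in every $C^r$ norm and are Lipschitz in $\xi$ in the $C^1$ norm. These bounds depend only on the kernel and on $r$. Writing $F'_\xi$ for the Jacobian, we have

$$
F_{\xi_i}(u_i)=0,\qquad\|F'_{\xi_i}(u_i)w\|\ge c_0\lambda_i\|w\|\quad(w\in\mathbb R^p). \tag{10}
$$

**(4) Proof of part 1.** By (9), all but at most $\varepsilon n$ tokens have $\lambda_i\ge\varepsilon/B$. Divide the chart into at most $C\varepsilon^{-p}$ cubes of diameter at most $c_1\varepsilon$. If $c_1$ is small, any two such tokens in the same cube satisfy

$$
C|\xi_i-\xi_j|\ge\|F_{\xi_i}(u_j)\|\ge c_0\lambda_i\|u_i-u_j\|-C\|u_i-u_j\|^2\ge c\varepsilon\|u_i-u_j\|.
$$

So within each cube, $\xi_i\mapsto u_i$ is a well-defined $C/\varepsilon$-Lipschitz map. Extend it coordinatewise to $\mathcal A$, project onto $[0,1]^p$, and compose with $\psi$.

**(5) A covering fact for polynomials.** We use a standard consequence of Hardt's triviality theorem and triangulation ([BCR98, Chapter 9]; see also [YC04, Chapter 4]). In a semialgebraic family of sets, the number of connected components is uniformly bounded. Moreover, any two points of a component are joined inside it by a continuous semialgebraic path of uniformly bounded complexity.

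For a polynomial map $P:\mathbb R^p\to\mathbb R^p$ of degree at most $r$, a cube $R$, and $\tau,\lambda>0$, consider

$$Y(P,R,\tau,\lambda)=\{u\in R:\ \|P(u)\|\le\tau,\ \|P'(u)w\|\ge\lambda\|w\|\text{ for all }w\}.$$

These sets form a semialgebraic family, so each has at most $C_r$ components. A joining path $\gamma$ is piecewise $C^1$, and each coordinate of $P\circ\gamma$ has at most $C_r$ intervals of monotonicity. Hence $P\circ\gamma$ has length at most $C_r\tau$. Since $\|(P\circ\gamma)'\|\ge\lambda\|\gamma'\|$, every component has diameter at most $C_r\tau/\lambda$.

**(6) Proof of part 2.** Choose an integer $r$ with $k+p/r<1/\alpha$. Constants may now depend on $\alpha$. Given $\delta\in(0,1]$, divide $\mathcal A$ into cubes of side at most $\delta$, and the chart into cubes of side at most $\delta^{1/r}$. This gives at most $C\delta^{-k-p/r}$ products $Q\times R$.

For each product, Taylor's theorem gives a polynomial map $P$ of degree at most $r$ such that

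$$\|F_\xi-P\|_{C^1(R)}\le C_5\delta\qquad\text{for all }\xi\in Q.$$

Let $\lambda$ range over the $O(\log(2/\delta))$ dyadic numbers between $2C_5\delta/c_0$ and the upper bound for the $\lambda_i$. By (10), a token in this product with $\lambda\le\lambda_i<2\lambda$ lies in $Y(P,R,C_5\delta,c_0\lambda/2)$.

Select one point from every component of all these sets, map them to $\mathbb S$, and add one arbitrary point. Their number is at most

$$C\delta^{-k-p/r}\log(2/\delta)\le C_6\delta^{-1/\alpha}.$$

By Step 5, each token considered is within $C\delta/\lambda_i$ of a selected point. The remaining tokens have $\lambda_i\le C\delta$, so the same bound holds for them because $\mathbb S$ has diameter $2$. By (9), moving every token to its nearest selected point costs at most $CB\delta$ in $W_1$.

For $N\ge C_6$, take $\delta=(C_6/N)^\alpha$. Smaller $N$ are covered by enlarging $C_\alpha$. ∎
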